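# Sequential Experiments with Unknown Endogenous Information Arrivals: Optimal Regret up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action taken today may produce information for a long time, in amounts and at times that the experimenter cannot predict. We study Bayesian multi-armed bandits in which information on each arm arrives through an unknown process that may react to past pulls and observations of that arm. The model includes arbitrary exogenous arrivals, delays, queues, follow-up streams, word-of-mouth cascades, and auxiliary data with unknown bias. For independent Gaussian arms we construct one explicit policy whose Bayesian regret is within a universal constant factor of that of the best policy that knows the arrival process and the horizon. The constant does not depend on the number of arms, the horizon, the prior, or the process. The policy uses only posterior means and variances. No such guarantee is possible if pulls can release information on other arms, if pulling earlier can destroy information, or if the Gaussian prior is replaced by a uniform one. Thompson sampling does not have this guarantee.

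## 1 Introduction

### 1.1 Background and Motivation

Gur and Momeni (2019) introduced a multi-armed bandit (MAB) model in which auxiliary observations arrive between decisions according to an arbitrary, unknown matrix. They asked how closely one can approach the performance that advance knowledge of the arrivals would allow. For arrivals that do not depend on the policy, they gave upper and lower bounds of a common log-sum-exp form.

They left open the case of *endogenous* arrivals, and distinguished two kinds. In a *decoupled* process, an action affects future information only on itself. In an *interconnected* process, it may affect information on all actions. Endogeneity is common in their motivating applications. A recommended product collects reviews weeks later, good reviews attract further buyers, and an enrolled patient yields a stream of follow-up measurements.

Endogeneity changes the nature of the question. With exogenous arrivals, all policies receive the same auxiliary data. With endogenous arrivals, a rival who knows the process creates different data. She knows which arms repay experimentation, how many pulls each needs, and which will be resolved for free. A bound in terms of the arrivals that a policy happened to receive does not compare it with this rival. We show that, for Gaussian arms and monotone decoupled processes, all her knowledge is worth only a constant factor.

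### 1.2 Main Contributions

*(1) Modeling.* We define a nonparametric class of decoupled arrival processes by one monotonicity condition: falling at most $\lambda$ rounds behind in pulling an arm delays its information by at most $\lambda$ rounds. We assume no stationarity, diminishing returns, or bound on delays.

*(2) Analysis of achievable performance.* Theorem 1 shows that the price of not knowing the process is unbounded if decoupling, monotonicity, or Gaussianity is dropped. Even with all three, it is unbounded for every policy that acts symmetrically on the current posterior.

*(3) Policy design.* Our main result, Theorem 2, gives a policy $\pi$ and a universal constant $C$ such that
$$\mathcal R^\pi(\mathbf H,T)\le C\,\mathcal R^*(\mathbf H,T)$$
for every number of arms, Gaussian prior, process $\mathbf H$ in the class, and horizon $T$. Here $\mathcal R^*$ is the optimal Bayesian regret with knowledge of $\mathbf H$ and $T$. There is no additive term and no logarithmic factor.

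### 1.3 Related Work

**Auxiliary and Delayed Information.** Besides Gur and Momeni (2019), bandits with offline or free observations are studied by Shivaswamy and Joachims (2012), Degenne et al. (2018), Cheung and Lyu (2024), and Sentenac et al. (2025). In those models, pulls do not generate the additional data. Joulani et al. (2013) and Wu and Wager (2022) bound the regret caused by delays. These bounds are frequentist. Our result is Bayesian, and neither implies nor follows from them.

**Comparison with the Bayes-Optimal Policy.** The index theorem of Gittins (1979) requires beliefs about idle arms to stay fixed, which fails here. Guha and Munagala (2013) approximate the optimal *reward* within constant factors for known feedback structures, including delays. This does not approximate the optimal regret.

The closest result is by Sellke and Valiant (2026), who prove a conjecture of Guha and Munagala (2014): with independent arms that evolve only when played, Thompson sampling selects a suboptimal arm at most twice as often in expectation as any policy. Their priors are general, but their loss ignores the size of the gaps, and idle arms receive no information. We know of no earlier constant-factor guarantee for regret under an unknown arrival process.

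**Techniques.** Simulating another policy on stored observations appears in Joulani et al. (2013) and Sellke and Valiant (2026). Lemma 1 is a per-arm version of that idea with a time lag. Balancing the cost of acting against the cost of waiting is classical; see Levi et al. (2007). Restricting attention to a subset of arms is familiar from many-armed bandits (Berry et al. 1997, Bayati et al. 2020). The main new ingredients are the randomized bursts of §4 and the accounting that prevents the rival's regret from being charged at many scales.

## 2 Problem Formulation

There are $K\ge2$ arms. Arm $k$ has a mean reward $\mu_k$ and a sequence of *signals* $Y_{k,1},Y_{k,2},\dots$, which comprises everything that might be observed about it, including rewards. The families $\omega_k=(\mu_k,Y_{k,1},Y_{k,2},\dots)$ are jointly Gaussian and independent across arms. Their means and covariances are arbitrary, except that $\mu_k$ has positive variance given any finite set of signals. Write $\omega=(\omega_k)_k$, $\omega_{-k}=(\omega_l)_{l\ne k}$, $\mu^*=\max_k\mu_k$, and $\Delta_k=\mu^*-\mu_k$.

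**Information Arrival Process.** A *schedule* $x\in\{0,1\}^{\mathbb N}$ records the rounds in which an arm is pulled. Let $N_x(i)=x_1+\dots+x_i$. An arrival process $\mathbf H$ specifies finite sets $O_{k,t}(x,\omega_k)$, nondecreasing in $t$. These index the signals of arm $k$ that are available before decision $t$ when the arm follows schedule $x$. We assume:

- **(A1) Decoupling.** $O_{k,1}$ is deterministic, and $O_{k,t+1}$ is a measurable function of $x_1,\dots,x_t$ and the signals of arm $k$ received before decision $t$.
- **(A2) Monotonicity.** For every integer $\lambda\ge0$, if $N_x(i+\lambda)\ge N_{x'}(i)$ for all $i<t$, then $O_{k,t+\lambda}(x,\omega_k)\supseteq O_{k,t}(x',\omega_k)$.

**Example 1 (Triggered arrivals).** Give each signal a trigger and a delay of at least one round. A trigger may be time zero, the $n$th pull of the arm, or the release of another signal of the arm with a value in a given set. It may also be the first or last of several such events. Suppose finitely many signals are released by any round. Postponing pulls by at most $\lambda$ rounds postpones releases by at most $\lambda$ rounds, so (A1) and (A2) hold. This covers every arrival matrix of Gur and Momeni, delayed rewards, queues, follow-up streams, popularity thresholds, and cascades started by good reviews.

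**Example 2 (Unknown mappings).** Auxiliary observations may have an unknown mean $y_k\neq\mu_k$, with any Gaussian prior on $(\mu_k,y_k)$. Several sources with different unknown biases are also allowed.

**Policies and Performance.** A policy chooses $\pi_t$, possibly at random, from the history $\mathcal F_t$ available before decision $t$. Define
$$\mathcal R^\pi(\mathbf H,T)=\mathbb E\sum_{t=1}^T\Delta_{\pi_t},\qquad \mathcal R^*(\mathbf H,T)=\inf_{\pi'}\mathcal R^{\pi'}(\mathbf H,T).$$
The expectation includes the prior. The infimum is taken separately for each $(\mathbf H,T)$, so the *rival* $\pi'$ knows both.

### 2.1 Discussion: What the Decision Maker Knows

The decision maker knows the joint law of $\mu_k$ and the signals already received, and nothing about future arrivals. By (A1) and induction on $t$, the $\omega_k$ are independent given $\mathcal F_t$, and each has its Gaussian law conditioned on the received signals. Thus the posterior $\mu_k\sim\mathcal N(m_{k,t},s_{k,t}^2)$ can be computed without knowing $\mathbf H$. Given $\mathcal F_t$ and $\pi_t$, the variables $m_{k,t+1}-m_{k,t}$ and $\mu_k-m_{k,t+1}$ are independent centered Gaussians.

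Let $f_{k,t}$ be the posterior density, and define
$$P_{k,t}(u)=\mathbb P(\mu_k>u\mid\mathcal F_t),\quad G_{k,t}(u)=\mathbb E[(\mu_k-u)_+\mid\mathcal F_t],\quad L_{k,t}(u)=\mathbb E[(u-\mu_k)_+\mid\mathcal F_t].$$
For fixed $u$, the sequences $m_{k,t}$, $f_{k,t}(u)$ and $P_{k,t}(u)$ are martingales. The *greedy regret*
$$\rho_t=\mathbb E[\mu^*\mid\mathcal F_t]-\max_k m_{k,t}$$
is a nonnegative supermartingale. We drop the index $t$ when it is clear.

## 3 Limits of Adaptation to the Information Arrival Process

**Theorem 1 (Lower bounds on the price of adaptation).** *In each case below there is a prior such that every policy $\pi$ of the stated kind, even if it knows $T$, has a ratio $\mathcal R^\pi(\mathbf H,T)/\mathcal R^*(\mathbf H,T)$ of at least the stated size for some $\mathbf H$.*

*(a) If pulling one arm may release signals on the others: $K/2$, for any policy and $T=K$.*

*(b) If (A2) is dropped: $T/5$, for any policy and $K=2$.*

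*(c) If (A1) and (A2) hold but the $\mu_k$ are uniform on $[0,1]$: $n/16$, for any policy, $K=2n^3$, $T=n^2$, and $n\geq2$.*

*(d) In the model of §2: order $\log K/\log\log K$ at a suitable horizon, if the law of $\pi_t$ is a permutation-equivariant function of $t$ and the current posteriors.*

Part (d) covers Thompson sampling. It also indicates what a good policy must do. Many arms may look identical while each needs sustained attention before it reveals anything. The policy must then commit to some of them, without knowing how long the commitment should be.

## 4 Adapting to Unknown Endogenous Arrivals

Let $\varepsilon=10^{-10}$ and $\tau_j=\lfloor1.001^{\,j-1}\rfloor$.

> **Balance-and-Burst policy.** In each round that is not part of an ongoing burst:
>
> 1. Let $\ell$ maximize $m_k$. Let $v$ be the smallest $u\ge m_\ell+s_\ell$ with $\sum_{k\ne\ell}P_k(u)\le1/2$. Set $D=v-m_\ell$ and $S=\sum_{k\ne\ell}G_k(v)$.
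>
> 2. *(Balanced round.)* If $\max\{S,s_\ell\}\ge\varepsilon D$, pull each $k\ne\ell$ with probability $p_k=G_k(v)/(2L_k(m_\ell))$, and pull $\ell$ with the remaining probability $p_\ell$.
>
> 3. *(Burst.)* Otherwise start a burst. The $j$th burst lasts $3\tau_j$ rounds. Throughout it, keep $\ell$ fixed and use the affine reward scale in which $m_\ell=0$ and $v=1$ at the start.
>    - At the start, independently *enlist* each $k\ne\ell$ with probability $\Lambda_k^{-2}$, where $\Lambda_k=P_k(0.99)/P_k(1.01)$.
>    - An enlisted arm *retires* for the rest of the burst once $m_{k,t}\ge1/2$.
>    - In each round, each enlisted arm that has not retired independently makes a *request* with probability $q_{k,t}=\min\{1,\ f_{k,t}(0.99)/(1-m_{k,t})\}$.
>    - Pull the requesting arm with the smallest index. If there is none, pull $\ell$.

Appendix A.3 verifies that $p_\ell\ge1/2$. Each round requires only Gaussian distribution functions and at most one monotone root search.

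**Theorem 2 (Constant-factor optimality).** *Let $\pi$ be the Balance-and-Burst policy. There is a universal constant $C$ such that, for every $K\ge2$, every Gaussian prior as in §2, every $\mathbf H$ satisfying (A1) and (A2), and every $T\ge1$,*
$$\mathcal R^\pi(\mathbf H,T)\le C\,\mathcal R^*(\mathbf H,T).$$

The numerical parameters are chosen to simplify the proof, and the resulting $C$ is very large.

**Key Ideas in the Proof.** We run the policy and a deterministic rival $\pi'$ on the same $\omega$, and replay the rival at a separate speed for each arm.

Fix an arm $k$, a schedule $x$ for it, and a set of rounds marked *active*. Define a *pointer* by $c_k(1)=1$ and
$$c_k(t+1)=c_k(t)+\mathbb 1\{t\text{ is active, and either }\pi'_{c_k(t)}\ne k\text{ or }x_t=1\}.$$
The pointer passes a rival's pull of $k$ only when $x$ matches it.

**Lemma 1 (Replay).** *The pointer $c_k(t)$ and the actions $\pi'_1,\dots,\pi'_{c_k(t)}$ are functions of $\omega_{-k}$, the pulls and marks before round $t$, and the signals of arm $k$ received under $x$ before decision $t$.*

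*Proof.* The lag $t-c_k(t)$ is nondecreasing. Let $\lambda$ be its current value, and let $x'$ be the rival's schedule for arm $k$. Each rival's pull of $k$ in a round $i<c_k(t)$ was matched by a distinct pull of $x$ in a round at most $i+\lambda$. By (A2),
$$O_{k,t}(x,\omega_k)\supseteq O_{k,c_k(t)}(x',\omega_k).$$
So every signal that the rival sees before decision $c_k(t)$ is among the listed variables. By (A1), its history can be reconstructed from them round by round. The claim follows by induction on $t$. ∎

Thus the rival, at the pointer, knows no more about arm $k$ than the policy does. If it pulls $k$, it risks wasting the pull. If not, it risks missing the margin by which $k$ beats all other arms. A balanced round makes these two costs comparable, and they pay for the policy's regret.

This fails when many arms are likely to be nearly best, because the margin is then far smaller than the regret. Bursts handle that case. To do much better than the leader $\ell$, the rival must find an arm above $0.99$. Unless it pays heavily, sampling *all* arms at the rates $q_{k,t}$ would find one too. That is too expensive, so the policy enlists only a fraction $\Lambda_k^{-2}$ and settles for reaching $1/2$. A Gaussian dilation inequality shows that the easier target makes up for the subsampling, for every arrival process.

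Finally, the same pulls of the rival could be charged by bursts at many scales. We prevent this by grouping its arms by gap and by rank in number of pulls. The charges to each group decay geometrically across scales.

### 4.1 Discussion

Three consequences are immediate.

- If $\mathbf H$ is random and independent of $\omega$, the guarantee holds against a rival who knows its realization.
- The bound holds at all horizons against each rival. Summation by parts extends it to discounted regret, for all discount factors at once.
- If $\mathbf H$ always releases every signal that $\mathbf H_0$ releases, then $\mathcal R^\pi(\mathbf H,T)\le C\,\mathcal R^*(\mathbf H_0,T)$, since the rival can ignore the extra signals. Using auxiliary data therefore never costs more than a constant factor relative to the optimum without them.

## 5 Concluding Remarks

**Summary and Implications.** For independent Gaussian arms, an experimenter need not model or forecast a monotone decoupled arrival process. One policy is within a universal factor of the optimal plan for every such process. For interconnected processes, no policy has this property. This answers the question of constant-factor adaptation for the two kinds of endogeneity proposed by Gur and Momeni, in the Bayesian Gaussian setting.

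### 5.1 Avenues for Future Research

We do not know the best value of $C$, or exactly which priors admit a constant. Theorem 1(c) shows that log-concavity is not enough. Feedback released in batches at fixed calendar dates can violate (A2) and is not covered.

## A Proofs of Main Results

### A.1 Notations

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. The hazard rate $\varphi/\bar\Phi$ is increasing. Hence $\bar\Phi$ is log-concave, and the mean excess over a threshold decreases with the threshold. We also use the standard bounds
$$z\le\varphi(z)/\bar\Phi(z)\le z+1\qquad(z\ge0).\tag{1}$$
A *dyadic* number is one of the form $2^i$ with $i\in\mathbb Z$. The constants $C_1,C_2,\dots$ are universal.

### A.2 Proof of Theorem 1

In each construction the only signals are those described. A *precise* signal is $\mu_k$ plus independent Gaussian noise, whose variance tends to zero with all other parameters fixed. Let $e_N$ be the expected maximum of $N$ independent standard Gaussians. In (a)–(c) we bound the policy's regret on average over a random $\mathbf H$.

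(a) Take standard Gaussian arms. Pulling a uniformly random arm $J$ releases precise signals on all arms. The rival pays $e_K+o(1)$. Before decision $t$, the policy has no information with probability at least $1-(t-1)/K$. Its regret is therefore at least $e_K(K+1)/2$.

(b) Let $\mu_2\sim\mathcal N(0,1)$, and let $\mu_1$ be centered with variance tending to zero. A precise signal on arm 2 is released if and only if its first pull is in round $J$, where $J$ is uniform on $\{1,2\}$. The rival pays at most $2\mathbb E\mu^*+o(1)$. The policy misses $J$ with probability at least $1/2$, independently of the means, and so pays at least $T\,\mathbb E\mu^*/2$.

(c) Choose $n$ arms uniformly at random. Each reveals its mean at its first pull, and the others reveal nothing. The rival tries these $n$ arms and keeps the best, paying at most $n+T/(n+1)\le2n$. With probability at least $1-Tn/K=1/2$, independently of the means, the policy never pulls one of them. It pays at least $\frac T2\big(\frac K{K+1}-\frac12\big)\ge T/8$.

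(d) Take standard Gaussian arms, each releasing a precise signal after its $n$th pull, and let $T=nK/2$. Until the first release the policy pulls uniformly at random. For large even $n$, with probability at least $1/2$ nothing is released by time $T$. So the policy pays at least $Te_K/2$.

The rival resolves $N=\lceil K/\log K\rceil$ arms and keeps the best, paying at most $nNe_K+T(e_K-e_N+o(1))$. Since $e_N=\sqrt{2\log N}-O(\log\log N/\sqrt{\log N})$, this is $O(T\log\log K/\sqrt{\log K})$. ∎

### A.3 Proof of Theorem 2

Fix a rival $\pi'$. By conditioning on its random seed, assume that it is deterministic. Its actions are then functions of $\omega$. Let $N'_k(i)$ be its number of pulls of $k$ in the first $i$ rounds, and let $R'=\sum_k\Delta_kN_k'(T)$. We show that $\mathcal R^\pi(\mathbf H,T)\le C\,\mathbb ER'$. We let the policy run past $T$, so that every burst is completed.

**Step 1 (A lower bound on the rival's regret).** Let $M_k=\max_{l\ne k}\mu_l$, so that $\Delta_k=(M_k-\mu_k)_+$. Attach a pointer to the policy's schedule for each arm, with the balanced rounds active. In this step $\sum_t$ ranges over balanced rounds $t\le T$.

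Every round counted in either sum below moves the pointer past a distinct round of the rival, and $c_k(t)\le t$. Hence
$$\sum_t\mathbb 1\{\pi'_{c_k(t)}=k,\ \pi_t=k\}\le N_k'(T),\qquad \sum_t\mathbb 1\{\pi'_{c_k(t)}\ne k\}\le T-N'_k(T).$$
Multiply the first inequality by $(M_k-\mu_k)_+$ and the second by $(\mu_k-M_k)_+$, and sum over $k$. The first right side becomes $R'$. The second becomes at most $R'$, because $(\mu_k-M_k)_+$ is positive only for the best arm and is at most the gap of any other arm.

By Lemma 1, $\pi'_{c_k(t)}$ is determined by $(\mathcal F_t,\omega_{-k})$. Given these, $\mu_k\sim\mathcal N(m_k,s_k^2)$, and $\pi_t=k$ with probability $p_k$ independently of $\mu_k$. Therefore
$$\mathbb E\sum_t\kappa_t\le2\,\mathbb ER',\qquad\text{where }\ \kappa_t=\sum_k\mathbb E\big[\min\{p_kL_k(M_k),\,G_k(M_k)\}\mid\mathcal F_t\big].\tag{2}$$

**Step 2 (Regret of balanced rounds).** Condition on $\mathcal F_t$ in a balanced round, and shift rewards so that $m_\ell=0$. For $k\ne\ell$, since $m_k\le0\le v$,
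$$G_k(v)\le\sqrt{2/\pi}\,s_kP_k(v),\qquad L_k(0)\ge\max\{s_k/\sqrt{2\pi},\,-m_k\}.$$
So $p_k\le P_k(v)$, and thus $p_\ell\ge1/2$. The expected regret of the round is
$$\rho_t+\sum_{k\ne\ell}p_k(-m_k)\le\rho_t+S/2.$$

For $k\ne\ell$, the event that $\mu_\ell\in[0,s_\ell]$ and $\mu_l\le v$ for all $l\notin\{k,\ell\}$ has probability at least $1/6$. On it, $M_k\in[0,v]$, so the minimum in (2) is at least $G_k(v)/2$. With $\chi=\mathbb E\min\{L_\ell(M_\ell),G_\ell(M_\ell)\}$, this gives
$$\kappa_t\ge S/12+\chi/2.$$

We next show that $\rho_t\le C_1(S+\chi)$. Let $B=1/\varepsilon$. In a balanced round, $v\le BS$ or $v\le Bs_\ell$. In the first case,
$$\rho_t=\mathbb E\mu^*\le v+S+s_\ell\le 2v+S\le(2B+1)S.$$
In the second case, for a large enough $C_1$ and all real $u$,
$$L_\ell(u)\le C_1\big(\min\{L_\ell(u),G_\ell(u)\}+(u-v)_+\big).$$
To see this, use $L_\ell(u)-G_\ell(u)=u$ and consider three ranges.

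- If $u\le0$, the minimum equals $L_\ell(u)$.
- If $0<u\le(B+1)s_\ell$, then $L_\ell(u)\le(B+2)s_\ell$. The minimum is at least $G_\ell((B+1)s_\ell)$, a universal positive multiple of $s_\ell$.
- If $u>(B+1)s_\ell$, then $L_\ell(u)\le u+s_\ell\le(B+2)(u-v)$.

Now use $\rho_t=\mathbb EL_\ell(M_\ell)$ and $\mathbb E(M_\ell-v)_+\le S$.

Thus a balanced round has expected regret at most $C_2\kappa_t$. By (2), balanced rounds contribute at most $2C_2\,\mathbb ER'$ in total.

**Step 3 (Dividing the rival's regret among scales).** Given a finite family of nonnegative numbers, sort it as $n_{(1)}\ge n_{(2)}\ge\cdots$ and pad it with zeros. For dyadic $y\ge1$, let
$$W_y=\sum_{e^{y/6}<i\le e^{3y}}n_{(i)}.$$
This sum does not decrease when entries are increased or added. For dyadic $a$ and $d$, define the following functions of $\omega$:
$$X_{a,y}=a\,W_y\big((N'_k(T))_{k:\ a/2\le\Delta_k\le8a}\big),$$
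$$Z_d=\sum_{a,y:\ a\le dy}\frac a{dy}X_{a,y}+d\cdot\#\{t\le T:\Delta_{\pi'_t}\ge d/100\}.$$
Each rank $i$ belongs to the range of at most five dyadic $y$. Also, the dyadic $a\le2\Delta_k$ sum to at most $4\Delta_k$. So $\sum_{a,y}X_{a,y}\le20R'$. Summing the geometric series in $d$ gives
$$\sum_dZ_d\le40R'+200R'=240R'.\tag{3}$$

The next lemma is proved in §A.4.

**Lemma 2 (One burst).** *Suppose a burst of length $3\tau$, with $\tau\le T$, starts in round $t_0$. Let $d$ be the dyadic number with $d\le D<2d$. Given $\mathcal F_{t_0}$, the expected regret of the burst is at most $18\tau\rho_{t_0}$, and*
$$\mathbb E[\rho_{t_0+3\tau}\mid\mathcal F_{t_0}]\le0.998\,\rho_{t_0}+d\,\mathbb P(Z_d>\tau d/1000\mid\mathcal F_{t_0}).\tag{4}$$

**Step 4 (Regret of bursts).** Let $t_j$ be the start of burst $j$, and let $u_j=\mathbb E[\rho_{t_j}\mathbb 1\{t_j\le T\}]$. If $t_j\le T$, then $\tau_j\le T$, because $\tau_1=1$ and $\tau_j\le3\tau_{j-1}<t_j$ for $j\ge2$. Lemma 2 and optional stopping give
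$$u_{j+1}\le0.998\,u_j+\mathbb E\sum_dd\,\mathbb 1\{Z_d>\tau_jd/1000\}.$$
Also $u_1\le\mathbb E\rho_1\le\mathbb ER'$, since all policies have the same information in round 1.

Let $\gamma=1.001$, so that $\gamma^{j-1}/2\le\tau_j\le\gamma^{j-1}$. For each $d$, a geometric sum gives
$$\sum_j\gamma^jd\,\mathbb 1\{Z_d>\tau_jd/1000\}\le C_3Z_d.$$
Multiply the recursion by $\gamma^j$ and sum over $j$. Only finitely many $u_j$ are nonzero, and $0.998\gamma<0.999$. By (3),
$$\sum_j\gamma^{j-1}u_j\le1000(1+240C_3)\,\mathbb ER'.$$
The bursts that start by time $T$ have expected regret at most $18\sum_j\gamma^{j-1}u_j$. Together with Step 2, this proves the theorem. ∎

### A.4 Proof of Lemma 2

Condition on $\mathcal F_{t_0}$ throughout. Rewards are measured on the burst's scale, while $d$, $D$ and $Z_d$ keep their original units. Sums over $k$ exclude $\ell$, and $P_k,f_k$ without a time index refer to round $t_0$.

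Since a burst starts, $s_\ell<\varepsilon$ and $S<\varepsilon$. In particular $v>m_\ell+s_\ell$. Continuity and Markov's inequality then give
$$\sum_kP_k(1)=\tfrac12,\qquad\sum_kP_k(1.01)\le100\varepsilon.\tag{5}$$
By independence, $\mathbb P(M_\ell>1)\ge1-e^{-1/2}>0.39$. Also $\mathbb E(\mu^*-1)_+\le2\varepsilon$ and $\mathbb E|\mu_\ell|\le\varepsilon$. Hence
$$1/3\le\rho_{t_0}=\mathbb E\mu^*\le2.\tag{6}$$

**Step 1 (Cost of the burst).** The hazard rate is increasing, so $0.02f_k(0.99)/P_k(0.99)\le\log\Lambda_k\le\Lambda_k$. Thus $\Lambda_k^{-2}f_k(0.99)\le50P_k(1.01)$. By the martingale property and (5), in every round of the burst,
$$\sum_k\mathbb E\big[\mathbb 1\{k\text{ is enlisted}\}f_{k,t}(0.99)\big]\le5000\varepsilon.$$
Before retirement, $q_{k,t}(1-m_{k,t})\le f_{k,t}(0.99)$ and $q_{k,t}\le2f_{k,t}(0.99)$. Writing $\Delta_{\pi_t}=(\mu^*-1)+(1-\mu_{\pi_t})$, the expected regret per round is at most
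$$\mathbb E(\mu^*-1)_++\mathbb E(1-\mu_\ell)_++5000\varepsilon\le2.$$
With (6), this proves the first claim. The expected number of requests per round is at most $10^4\varepsilon$, so
$$\mathbb P(\text{more than }\tau\text{ rounds contain a request})\le3\cdot10^4\varepsilon.\tag{7}$$

If the probability in (4) exceeds $1/12$, then (4) follows from the supermartingale property, since $\rho_{t_0}\le4d$ in original units. From now on assume
$$\mathbb P(Z_d>\tau d/1000)\le1/12.\tag{8}$$

**Step 2 (Reduction to single arms).** Generate requests from independent uniform variables $U_{k,t}$, independent of $\omega$. For a set $I$ of rounds of the burst, define the *solo run* of arm $k$ on $I$ as follows. It continues the arm's past schedule, and pulls in round $t$ exactly when $t\in I$, the arm has not retired, and $U_{k,t}\le q_{k,t}$. The run *succeeds* if $m_{k,t}\ge1/2$ for some $t\in[t_0,t_0+3\tau]$. By (A1), it depends only on $\omega_k$ and $(U_{k,t})_t$.

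Let $\beta_k$ be the least success probability over sets with $|I|\ge2\tau$, and let $I_k$ attain it.

In the actual burst, the requests of arms with index below $k$ do not depend on arm $k$. Condition on the data, enlistments and uniform variables of those arms. If enlisted, arm $k$ then performs its solo run on the fixed set of rounds that they leave free. If they occupy at most $\tau$ rounds, arm $k$ is enlisted and succeeds with probability at least $\Lambda_k^{-2}\beta_k$. Exposing the arms in order and using (7),
$$\mathbb P(\text{no enlisted arm succeeds})\le\exp\Big(-\sum_k\Lambda_k^{-2}\beta_k\Big)+3\cdot10^4\varepsilon.\tag{9}$$

**Step 3 (Making up for the subsampling).** Let $\alpha_k$ be the probability that the solo run on $I_k$ succeeds and $\mu_k>0.99$. We claim that
$$\Lambda_k^{-2}\beta_k\ge\tfrac14\big(\alpha_k-P_k(1.01)\big).\tag{10}$$
We may assume $\alpha_k>P_k(1.01)$. Success first occurs in a transition from $m_{k,t}<1/2$ to $m_{k,t+1}\ge1/2$. Apply Lemma 3 (Appendix B) to this transition, given the preceding history and $U_{k,t}$. Averaging over the time and history of success with Jensen's inequality gives
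$$P_k(1.03)\ge\tfrac12\beta_k(\alpha_k/\beta_k)^{3/2}.$$
Therefore
$$\beta_k\ge\frac{\alpha_k}4\Big(\frac{\alpha_k}{P_k(1.03)}\Big)^2\ge\frac{\alpha_k}4\Big(\frac{P_k(1.01)}{P_k(1.03)}\Big)^2\ge\frac{\alpha_k}4\Lambda_k^2,$$
where the last inequality is log-concavity of $P_k$. This proves (10).

**Step 4 (Comparison with the rival).** Perform all the solo runs, arm $k$ on $I_k$, on the same $\omega$ as the rival. They need not be jointly feasible. In Steps 4 and 5, time-indexed posteriors refer to these runs.

Let $\mathcal J$ be the set of dyadic pairs $(g,y)$ with $g\ge1/4$ and $y>256g$. Every such $y$ is at least $128$. For $n\in\mathbb R_+^K$, define
$$\mathcal B_g=\{k:\ g/2\le0.99-\mu_k\le3g\},\qquad\Psi(n)=\sum_{(g,y)\in\mathcal J}\frac{g^2}y\,W_y\big((n_k)_{k\in\mathcal B_g}\big).$$
The function $\Psi$ is nondecreasing. Write $n^{-k}$ for $n$ with coordinate $k$ set to zero. For given $n$, the value $\Psi(n^{-k})$ does not depend on $\mu_k$. Call a round $i\le\tau$ of the rival *counted* if
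$$\Psi\big(N'(i)^{-k}\big)\le\tau/1000\quad\text{for }k=\pi_i'.$$

Attach a pointer to each solo run. Its active rounds are the rounds of $I_k$ before retirement, so $c_k(t_0)=1$. Let $b_{k,t}$ indicate that $t$ is active and that $c_k(t)$ is a counted round in which the rival pulls $k$.

Let $\mathcal G_{k,t}$ be generated by $\omega_{-k}$ and the history of the solo run before decision $t$. By Lemma 1, $b_{k,t}$ is $\mathcal G_{k,t}$-measurable. Given $\mathcal G_{k,t}$, we have $\mu_k\sim\mathcal N(m_{k,t},s_{k,t}^2)$, and $U_{k,t}$ is an independent uniform variable.

Consider the event
$$\mathcal E=\{1<\mu^*\le1.01,\ \ \mu_\ell\le0.99,\ \ Z_d\le\tau d/1000\}.$$
By (5) and (8), $\mathbb P(\mathcal E)\ge0.39-101\varepsilon-1/12\ge1/4$. Three facts hold on $\mathcal E$.

1. *Every round $i\le\tau$ is counted.* An arm in $\mathcal B_g$ has a gap in $[gd/2,8gd]$ in original units. Taking $a=gd$ in the definition of $Z_d$ gives $\Psi(N'(T))\le Z_d/d\le\tau/1000$.

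2. *In at least $\tau/2$ of its first $\tau$ rounds, the rival pulls an arm $k\neq\ell$ with $\mu_k>0.99$.* Any other pull has gap at least $d/100$ in original units, and there are at most $Z_d/d$ such pulls.

3. *If the solo run of $k$ fails, then $\sum_tb_{k,t}\ge N_k'(\tau)$.* If the pointer passes $\tau$, it has visited each of these pulls in an active round. Otherwise, at most $\tau$ of the at least $2\tau$ active rounds have $b_{k,t}=0$, since each of those advances the pointer. Then $\sum_tb_{k,t}\ge\tau$.

It follows that
$$\frac\tau2\,\mathbb 1_{\mathcal E}\le\sum_k\mathbb 1\{\mu_k>0.99\}\Big(\tau\,\mathbb 1\{k\text{ succeeds}\}+\sum_tb_{k,t}\Big).$$
Taking expectations,
$$\sum_k\alpha_k\ge\frac18-\frac\Xi\tau,\qquad\text{where }\ \Xi=\sum_{k,t}\mathbb E\big[b_{k,t}P_{k,t}(0.99)\big].\tag{11}$$

**Step 5 (Proof that $\Xi\le\tau/20$).** In an active round let $r=0.99-m_{k,t}>0.49$ and $z=r/s_{k,t}$. Then
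$$P_{k,t}(0.99)=\bar\Phi(z),\qquad q_{k,t}=\min\Big\{1,\frac{z\varphi(z)}{r(r+0.01)}\Big\}.$$

*Rounds with $z^2\le512r$.* Let $\delta=0.02z/r$. Then $\delta z\le10.24$ and $\delta<0.65$. By (1),
$$P_{k,t}(0.99)\le e^{\delta(z+\delta+1)}\bar\Phi(z+\delta)\le e^{12}P_{k,t}(1.01).$$
By the martingale property and (5), these rounds contribute at most $3\tau e^{12}\cdot100\varepsilon\le\tau/100$ to $\Xi$.

*Rounds with $z^2>512r$.* Assign such a round the class $(g,y)\in\mathcal J$ with $g\le r<2g$ and $y\le z^2<2y$. Four estimates hold in this class:
$$P_{k,t}(0.99)\le\frac{8g^2}y\,q_{k,t},\qquad\mathbb P(k\in\mathcal B_g\mid\mathcal G_{k,t})\ge\frac12,\tag{12}$$
$$q_{k,t}\le e^{-y/3},\qquad P_{k,t}(1.01)\ge e^{-2y}.\tag{13}$$
The first follows from $\bar\Phi(z)\le\varphi(z)/z$ when $q_{k,t}<1$, and from $\bar\Phi(z)\le1/(2z^2)$ and $g\ge1/4$ otherwise. The second holds because $|\mu_k-m_{k,t}|\le r/2$ implies $k\in\mathcal B_g$. The third follows from $q_{k,t}\le2ze^{-z^2/2}$ and $z^2\ge128$. The fourth follows from $P_{k,t}(1.01)\ge\bar\Phi(1.05\sqrt{2y})$ and (1).

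Let $n_k^{g,y}$ be the number of rounds of class $(g,y)$ with $b_{k,t}=1$ and $U_{k,t}\le q_{k,t}$. By (12), the rounds with $z^2>512r$ contribute to $\Xi$ at most
$$16\,\mathbb E\sum_{(g,y)\in\mathcal J}\frac{g^2}y\sum_{k\in\mathcal B_g}n_k^{g,y}.\tag{14}$$

Let $\hat N_k$ be the number of counted rounds in which the rival pulls $k$. Every round contributing to $n_k^{g,y}$ moves the pointer past one of them, so $n_k^{g,y}\le\hat N_k$.

Let $k^\circ$ be the arm pulled in the last counted round $i^\circ$. Such a round exists because round 1 is always counted. Since $\hat N\le N'(i^\circ)$ coordinatewise, for every $\omega$,
$$\Psi(\hat N^{-k^\circ})\le\tau/1000.\tag{15}$$
For each $(g,y)$, call an arm *exceptional* if it is $k^\circ$, or is among the $\lfloor e^{y/6}\rfloor$ arms of $\mathcal B_g\setminus\{k^\circ\}$ with the largest $\hat N_k$. Ties are broken by index. We split (14) accordingly.

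There are at most $2e^{y/6}$ exceptional arms, and they are determined by $\omega$. By (13), $n_k^{g,y}\le\#\{t:U_{k,t}\le e^{-y/3}\}$. This count is independent of $\omega$ and has mean $3\tau e^{-y/3}$. Since $\sum_{g:(g,y)\in\mathcal J}g^2/y\le y$, exceptional arms contribute at most
$$96\tau\sum_{\text{dyadic }y\ge128}ye^{-y/6}\le\tau/1000.$$

For the other arms, let $\mathcal A_y$ be the set of arms whose solo run ever has $P_{k,t}(1.01)\ge e^{-2y}$. The maximal inequality for nonnegative martingales and (5) give $\mathbb E|\mathcal A_y|\le e^{2y}$. By (13), $n_k^{g,y}=0$ outside $\mathcal A_y$.

Let $w_{g,y}=W_y\big((\hat N_k)_{k\in\mathcal B_g\setminus\{k^\circ\}}\big)$. The values $\hat N_k$ with rank in $(e^{y/6},e^{3y}]$ sum to $w_{g,y}$. There are at least $e^{3y}/2$ such ranks, so each value of later rank is at most $2e^{-3y}w_{g,y}$. Hence
$$\sum_{k\in\mathcal B_g\text{ not exceptional}}n_k^{g,y}\le w_{g,y}\big(1+2e^{-3y}|\mathcal A_y|\big).$$
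By (15), these arms contribute at most
$$\frac{16\tau}{1000}\Big(1+2\sum_{\text{dyadic }y\ge128}e^{-3y}\,\mathbb E|\mathcal A_y|\Big)\le\frac{32\tau}{1000}.$$
In total, $\Xi\le(0.01+0.001+0.032)\tau\le\tau/20$.

**Step 6 (Conclusion).** By (11), $\sum_k\alpha_k\ge3/40$. By (10) and (5), $\sum_k\Lambda_k^{-2}\beta_k\ge1/60$. By (9), some posterior mean reaches $1/2$ in the actual burst with probability at least $1/100$.

Let $\sigma$ be the first time this happens, or $t_0+3\tau$ if it does not. Since $\max_km_{k,t}$ is a submartingale,
$$\mathbb E\max_km_{k,t_0+3\tau}\ge\mathbb E\max_km_{k,\sigma}\ge\frac1{200}-\mathbb E|m_{\ell,\sigma}|\ge\frac1{200}-\varepsilon\ge\frac1{250}.$$
The left side equals $\rho_{t_0}-\mathbb E\rho_{t_0+3\tau}$. By (6), $\mathbb E\rho_{t_0+3\tau}\le0.998\,\rho_{t_0}$, which proves (4). ∎

## B Auxiliary Lemma

**Lemma 3 (Gaussian dilation).** *Let $m'\sim\mathcal N(m,V)$ with $m<1/2$ and $V>0$. Let $\mu=m'+\xi$, where $\xi\sim\mathcal N(0,s^2)$ is independent of $m'$ and $s>0$. Define $Q(u)=\mathbb P(\mu>u\mid m'\ge1/2)$. Then*
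$$Q(1.03)\ge\tfrac12\,Q(0.99)^{3/2}.$$

*Proof.* Given $m'\ge1/2$, the pair $w=(m'-1/2,\xi)$ has density $e^{-F(w)}/Z$ on the half-plane $w_1\ge0$, where $Z$ is the normalizing constant and
$$F(w)=\frac{(1/2-m)w_1}V+\frac{w_1^2}{2V}+\frac{w_2^2}{2s^2}.$$
Let $\theta=53/49$. On the half-plane, $F(\theta w)\le\theta^2F(w)\le\frac54F(w)$ and $F(w/2)\le F(w)/2$.

Let $A=\{w_1\ge0,\ w_1+w_2>0.49\}$, which is the event $\mu>0.99$. Then $\theta A$ is the event $\mu>1.03$. Changing variables gives
$$\int_Ae^{-5F/4}\le\int_Ae^{-F(\theta w)}\,dw\le Z\,Q(1.03),\qquad\int_{w_1\ge0}e^{-F/2}\le\int_{w_1\ge0}e^{-F(w/2)}\,dw=4Z.$$
Since $\frac23\cdot\frac54+\frac13\cdot\frac12=1$, Hölder's inequality yields
$$Z\,Q(0.99)=\int_Ae^{-F}\le\big(Z\,Q(1.03)\big)^{2/3}(4Z)^{1/3}.$$
Rearranging gives the claim. ∎
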